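# Field jump processes: unbiased Coulomb and mesh polarization forces, with Langevin kinetics preserved uniformly in the system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity jumps take long-range pair forces out of the inner loop of molecular dynamics, but reciprocal-space and polarization forces have remained beyond their reach. We introduce a continuous-time Markov process that treats such many-body forces through jumps of an auxiliary electric field. The setting is a neutral periodic system of $N$ atoms with a hard core, at fixed density and positive friction.

For the full Coulomb interaction, the Gibbs measure is exactly invariant, the drift has finite range, and the jumps cost $O(N)$ operations per unit time at any prescribed accuracy $\varepsilon$. At equilibrium, mean-square displacements, probabilities of transition out of a set and mean-square errors of time averages are within a factor $(1+\varepsilon)^2$ of their Langevin values. This holds uniformly in $N$, in time, in the observable and in the stiffness of the short-range forces.

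The same guarantees hold for self-consistent polarization described by a bounded mesh permittivity that moves with the atoms. The jumps then cost $O(N(\log N+B^2))$, where $B^2$ is the mean square of the strongest electrostatic field. No linear system is solved: a random spanning tree cancels exactly the determinant that otherwise biases local electrostatics.

Finally, any scheme that treats all distant Coulomb pairs by separate velocity jumps needs at least of order $N^{5/3}$ jumps to move the atoms by a unit distance.

## I. Introduction

Long-range electrostatics is a major expense in molecular dynamics (MD). Particle mesh Ewald [1] and multipole methods [2] evaluate it in nearly linear time at a given tolerance. However, they are called at every step, or at an outer step limited by resonances [3]. Polarizable models also require a linear solve at each call. Random batch Ewald [4] lowers the cost but perturbs the invariant measure.

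Monmarché, Weisman, Lagardère and Piquemal [5] proposed another route. Their BOUNCE process replaces bounded pair forces by random velocity reflections and keeps the Gibbs measure exactly. Their work raises two questions.

The first is whether the jumps slow down sampling. They checked this numerically through the diffusion coefficient. Later work gave milder jumps that converge weakly to the Langevin dynamics in fixed dimension [6], geometric ergodicity for smooth forces [7], and a faster implementation [8]. These works give no comparison with the Langevin kinetics that is uniform in the size of the system.

The second is how to treat many-body forces, for which no good thinning bounds are available. In [5] and [8] the reciprocal force is still evaluated at deterministic steps, and [5] lists polarizable models as a perspective.

This paper addresses both questions by letting the electric field jump. The starting point is the local electrostatics of Maggs and Rossetto [9], used for MD in [10, 11], in which the field only has to satisfy Gauss's law. Global Fourier updates of this field were proposed for Monte Carlo in [12].

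When the dielectric moves, this formulation samples the wrong measure, because the field fluctuations contribute a many-body determinant [9, 13]. The multiboson method [14] removes it approximately. We remove it exactly, with one extra field and one spanning tree. To our knowledge this cancellation is new, as are the uniform comparison with Langevin dynamics and the $N^{5/3}$ lower bound.

Section II gives the local representation of the energy. Section III defines the process and proves the main theorem. Section IV treats the exact periodic Coulomb interaction and proves the lower bound for pairwise jumps.

## II. Method

### A. Requirements and standing assumptions

The masses, the temperature and the mesh spacing equal one. The atoms lie in $\mathbb T=(\mathbb R/L\mathbb Z)^3$, where $L\ge8$ is a power of two and $N\ge\max(2,\rho_0L^3)$. Their charges satisfy $|z_i|\le z_*$ and $\sum_i z_i=0$.

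The energy $U$ is $\mathcal C^2$ on an open set $\Omega\subset\mathbb T^N$ and has compact sublevel sets, so it may be singular. We assume a **hard core** in the following weak sense: for $q\in\Omega$, every unit cube contains at most $n_0$ atoms.

The reference process is the Langevin diffusion $X=(q,v)$,
$$dq=v\,dt,\qquad dv=-\nabla U(q)\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dB_t,\qquad\gamma>0 .$$
Its generator is $\mathcal L$, its semigroup is $P_t$, and it preserves $\mu\propto e^{-U(q)-|v|^2/2}$. We look for a process with the same equilibrium and nearly the same kinetics, whose long-range work is done at random times.

Constants $c,C,\kappa>0$ depend only on $\rho_0,n_0,z_*$ and on the bounds explicitly assumed below. They never depend on $N$, $\gamma$, the jump rate or other features of $U$. An operation is an arithmetic step on real numbers, a scalar random draw, or one evaluation of a pair force or of a local permittivity.

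### B. Mesh electrostatics and decomposition of the forces

Write $e=(a,p)$ for the edge from $a$ to $a+e_p$ in $(\mathbb Z/L\mathbb Z)^3$, and set $(D\phi)_e=\phi_{a+e_p}-\phi_a$.

Let $b_2,b_3$ be the centred quadratic and cubic B-splines, and let $w(x)=\prod_p b_3(x_p)$. Define $s_p$ by replacing the $p$-th factor of $w$ by $b_2$. These functions are periodized, and $s_e(x)=s_p(x-a-e_p/2)$. The mesh charge and current are
$$\rho_a(q)=\sum_iz_iw(q_i-a),\qquad (S(q)v)_e=\sum_iz_is_e(q_i)v_{i,p}.$$
Since $b_3'(x)=b_2(x+\frac12)-b_2(x-\frac12)$, charge is conserved:
$$v\cdot\nabla\rho=D^\top Sv. \tag{1}$$

Each edge has a permittivity $1/r_e(q)$. We assume that $r_e\in\mathcal C^2(\Omega)$, that $0<r_-\le r_e\le r_+$, and that $\nabla_{q_i}r_e$ is uniformly bounded and vanishes when $q_i$ is beyond a fixed distance from $e$. The contrast $r_+/r_-$ need not be small. We write $r$ for the diagonal matrix with entries $r_e$.

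The electrostatic energy is
$$U_{el}(q)=\min\Big\{\tfrac12\sum_er_eE_e^2:\ D^\top E=\rho\Big\}=\tfrac12\,\rho\cdot(D^\top r^{-1}D)^{-1}\rho. \tag{2}$$
The minimizer $E^*(q)$ is the self-consistent field. The vacuum corresponds to $r\equiv1$. Atoms carrying clouds of induced dipoles with bounded polarizabilities $\alpha_i\ge0$ correspond to $1/r_e=1+\sum_i\alpha_iw(q_i-x_e)$, where $x_e$ is the midpoint of $e$.

Let $A_i$ embed $\mathbb R^3$ as the $i$-th block of $\mathbb R^{3N}$. We consider decompositions
$$\nabla U=F_0+\nabla U_{el}+\sum_{i\ne j}A_iF_{ij},\qquad \Lambda:=\sup_{q\in\Omega}\max_i\sum_j|F_{ij}(q)|<\infty, \tag{3}$$
with locally Lipschitz $F_{ij}:\Omega\to\mathbb R^3$. In applications, $F_0$ gathers the short-range forces.

### C. A local representation of the self-consistent energy

Let $\mathcal T=\ker D^\top$ be the space of divergence-free fields. The auxiliary variable is $y=(E,\bar E,\tau)$, where $D^\top E=\rho(q)$, $\bar E\in\mathcal T$, and $\tau$ is a spanning tree of the mesh. Its energy is a sum of local terms:
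$$Q(q,y)=\frac12\sum_er_e(q)\big(E_e^2+\bar E_e^2\big)-\sum_{e\notin\tau}\log r_e(q).$$

**Proposition 1.** *There is a number $c_L>0$, independent of $q$, such that*
$$\sum_\tau\iint e^{-Q(q,y)}\,dE\,d\bar E=c_L\,e^{-U_{el}(q)}. \tag{4}$$

*Proof.* Write $E=E^*+W$ with $W\in\mathcal T$. Minimality gives $rE^*\perp\mathcal T$, so $\frac12E\cdot rE=U_{el}+\frac12W\cdot rW$.

Let $\mathsf C$ be the matrix whose columns are the fundamental cycles of a fixed spanning tree. They form a basis of $\mathcal T$. Each of the two Gaussian integrals equals a constant times $\det(\mathsf C^\top r\mathsf C)^{-1/2}$.

A maximal minor of $\mathsf C$ equals $\pm1$ if its rows form the complement of a spanning tree, and vanishes otherwise. The Cauchy–Binet formula therefore gives Kirchhoff's identity
$$\det(\mathsf C^\top r\mathsf C)=\sum_\tau\prod_{e\notin\tau}r_e .$$
The sum over trees thus cancels the two Gaussian determinants. ∎

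Let $\pi_q(dy)\propto e^{-Q(q,y)}$ and $\tilde\mu=\mu(dq,dv)\,\pi_q(dy)$. Under $\pi_q$, the variables $W$, $\bar E$ and $\tau$ are independent. The first two are standard Gaussian in $\mathcal T$ for the scalar product defined by $r$. The tree has weight $\prod_{e\in\tau}r_e^{-1}$.

## III. Theoretical settings

### A. The continuous-time process

Between jumps, $\bar E$ and $\tau$ are constant and
$$dq=v\,dt,\qquad dE=S(q)v\,dt,\qquad dv=-(F_0+\Phi)\,dt-\gamma v\,dt+\sqrt{2\gamma}\,dB_t, \tag{5}$$
where
$$\Phi(q,y)=S^\top rE+\sum_e\Big(\frac{E_e^2+\bar E_e^2}2-\frac{\mathbf 1_{e\notin\tau}}{r_e}\Big)\nabla r_e .$$
The force $\Phi$ on an atom involves only nearby edges. By (1), Gauss's law $D^\top E=\rho(q)$ is preserved.

There are two kinds of jumps.

* **Bounces**, as in [5]. At rate $(v_i\cdot F_{ij})_+$, the velocity $v_i$ is reflected across $F_{ij}^\perp$.
* **Field jumps.** At rate $\lambda m(E)$, a proposal $y'$ is drawn from the kernel $K_q(y,\cdot)$ of Section III C. It is accepted with probability $\min(1,m(E')/m(E))$.

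Here $\lambda>0$ is free. If $r$ does not depend on $q$, we take $m\equiv1$, and $\bar E,\tau$ can be discarded. Otherwise we take
$$m(E)=1+\min(\|E\|_\infty,Z)^2,\qquad Z=\sum_i|z_i| .$$

We call this the *field jump process* and denote its semigroup by $\tilde P_t$. Let $\mathbb E$ and $\tilde{\mathbb E}$ refer to the Langevin process started from $\mu$ and the field jump process started from $\tilde\mu$. In both cases $X_t=(q_t,v_t)$.

**Theorem 1.** *Under the assumptions of Section II, there is a constant $C$ such that the following statements hold with*
$$\varepsilon=\frac{C}{\sqrt{\lambda\gamma}}+\frac{3\Lambda}{\gamma}.$$

*(i) The process does not explode and leaves $\tilde\mu$ invariant. In particular, $X_t$ has law $\mu$ at equilibrium.*

*(ii) For $t\ge0$ and real $f,h\in L^2(\mu)$, set $\Gamma_t=f(X_t)-f(X_0)+\int_0^th(X_s)\,ds$. Then*
$$(1+\varepsilon)^{-2}\,\mathbb E\Gamma_t^2\ \le\ \tilde{\mathbb E}\Gamma_t^2\ \le\ (1+\varepsilon)^2\,\mathbb E\Gamma_t^2 .$$

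*(iii) For $f\in L^2(\mu)$, we have $\sup_{t\ge0}\|\tilde P_tf-P_tf\|_{L^2(\tilde\mu)}\le\frac\varepsilon2\|f\|_{L^2(\mu)}$.*

*(iv) If $P_T$ has norm at most $1/2$ on the centred functions of $L^2(\mu)$, then $\tilde P_{T+C/\lambda}$ has squared norm at most $1-(3+\varepsilon^2)^{-1}$ on the centred functions of $L^2(\tilde\mu)$.*

*(v) At equilibrium, the field jump proposals cost on average at most $C\lambda N$ operations per unit time if $r$ does not depend on $q$. In general they cost at most $C\lambda N(\log N+B^2)$, where $B^2=\mu(\|E^*\|_\infty^2)$.*

### B. Interpretations

Statement (ii) covers three quantities of interest in MD.

* With $f=0$ and $h=v_{i,p}$, it compares mean-square displacements, hence diffusion coefficients.
* With $f=0$ and $h$ centred, it compares the mean-square errors of time averages.
* With $f=\mathbf 1_A$ and $h=0$, it compares the probabilities $\mathbb P(X_0\in A,\ X_t\notin A)$. The error is relative, so it remains meaningful for arbitrarily rare transitions.

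The theorem does not require $\varepsilon$ to be small. Since $F_0$ does not enter $\varepsilon$, no fast vibration can resonate with the jumps.

Without charges and with constant $r$, the field decouples, and we may let $\lambda\to\infty$. Statements (ii) and (iii) then hold for the original BOUNCE process with $\varepsilon=3\Lambda/\gamma$.

Heuristically, $\Phi$ is the true gradient $\nabla U_{el}$ plus a centred noise that each field jump partly erases. This noise acts as an extra friction of order $1/\lambda$. The factor $m$ compensates for the larger noise felt by a polarizable atom in a strong field.

### C. Efficient sampling of the auxiliary variables

The fields are updated by a randomized form of multigrid Monte Carlo [15]. Its analysis uses a stable multilevel splitting, as in [16].

**Proposition 2.** *There are Markov kernels $K_q$, reversible for $\pi_q$, such that:*

*(a) $0\le K_q\le1-\kappa$ on the centred functions of $L^2(\pi_q)$;*

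*(b) $K_q$ preserves the space of linear functions of $W=E-E^*$;*

*(c) a draw costs at most $CN$ operations on average and does not use $E^*$.*

*Proof.* We take a product of three kernels, so each component can be treated separately.

**The tree.** We draw a new independent tree by Wilson's algorithm, with conductances $1/r_e$ and root $0$. The expected number of steps is $\sum_ac_aR_{\rm eff}(a,0)$, where $c_a$ is the total conductance at $a$ and $R_{\rm eff}$ is the effective resistance [17, 18].

Put $\sigma(k)=4\sum_p\sin^2(k_p/2)$. Rayleigh monotonicity and Fourier expansion give
$$R_{\rm eff}(a,0)\le4r_+L^{-3}\sum_{k\neq0}\sigma(k)^{-1}\le C,$$
because the dimension is three. The cost is therefore $O(L^3)$.

**Resampling along subspaces.** We describe the update of $E$; that of $\bar E$ is identical. For $\mathcal V\subset\mathcal T$, let $\mathsf P_{\mathcal V}$ be the $r$-orthogonal projection onto $\mathcal V$. Resampling along $\mathcal V$ replaces $\mathsf P_{\mathcal V}E=\mathsf P_{\mathcal V}W$ by a fresh standard Gaussian vector of $\mathcal V$. Its transition operator $\Pi_{\mathcal V}$ is a conditional expectation.

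Call subspaces $\mathcal V_k\subset\mathcal V$ a *stable splitting* if every $Y\in\mathcal V$ can be written $\sum_kY_k$ with $Y_k\in\mathcal V_k$ and $\sum_k|Y_k|^2\le C|Y|^2$. In that case
$$\sum_k(I-\Pi_{\mathcal V_k})\ \ge\ c\,(I-\Pi_{\mathcal V}). \tag{6}$$

Indeed, applying Cauchy–Schwarz to $Y\cdot rY=\sum_k(\mathsf P_{\mathcal V_k}Y)\cdot rY_k$ gives $\sum_k\mathsf P_{\mathcal V_k}\ge c$ on $\mathcal V$. Now freeze the component of $W$ that is $r$-orthogonal to $\mathcal V$. Hermite polynomials of degree $n\ge1$ on $\mathcal V$ identify with symmetric $n$-tensors, and on them
$$I-\Pi_{\mathcal V_k}=I-(I-\mathsf P_{\mathcal V_k})^{\otimes n}\ \ge\ \mathsf P_{\mathcal V_k}\otimes I^{\otimes(n-1)}$$
as quadratic forms. Summing over $k$ proves (6).

**Splitting into planes.** Let $\mathcal T_p$ consist of the fields of $\mathcal T$ that vanish on the edges parallel to $e_p$. Take Fourier transforms, placing each edge at its midpoint. The constraint defining $\mathcal T$ becomes $d\cdot\hat Y=0$, with $d_p=\sin(k_p/2)$. For $k\ne0$,
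$$\hat Y=\sum_p\frac{(d\times\hat Y)_p}{|d|^2}\;e_p\times d ,$$
and the squared norms of the three terms sum to at most $|\hat Y|^2$. For $k=0$, assign each coordinate to a different $\mathcal T_p$ that contains it. Taking real parts shows that $(\mathcal T_p)$ is a stable splitting of $\mathcal T$.

**Splitting into scales.** A field of $\mathcal T_p$ is divergence-free in each of the $L$ planes normal to $e_p$. In one plane, it is the orthogonal sum of a constant field and a rotated discrete gradient $\nabla^\perp\psi$. Here $\psi$ is a function on the faces, which form a copy of $(\mathbb Z/L\mathbb Z)^2$. We identify $\psi$ with its bilinear interpolant. Then $|\nabla^\perp\psi|^2$ and $\int|\nabla\psi|^2$ are equivalent.

For $0\le j<\log_2L$, consider the bilinear hat functions $\varphi$ of the grid with spacing $2^j$. Give them four colours according to the parities of their nodes. For each level and colour, take the span of the fields $\nabla^\perp\varphi$ over all planes. Add one more subspace, formed by the fields that are constant in each plane.

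These subspaces form a stable splitting of $\mathcal T_p$. To see this, let $\psi_j$ be the projection of $\psi$ onto level $j$ for the Dirichlet integral, with the same mean as $\psi$. Let $\psi_{\log_2L}$ be that mean. The differences $\eta_j=\psi_j-\psi_{j+1}$ have orthogonal gradients, and the Aubin–Nitsche estimate gives $\|\eta_j\|_{L^2}\le C2^j\|\nabla\eta_j\|_{L^2}$. The sum of the squared nodal values of $\eta_j$ is thus at most
$$C4^{-j}\|\eta_j\|_{L^2}^2\le C\|\nabla\eta_j\|_{L^2}^2 .$$
Each hat has bounded Dirichlet integral. For a given level and colour, the fields $\nabla^\perp\varphi$ have disjoint supports. Splitting each $\eta_j$ by colour and summing over $j$ proves the claim.

**The kernel.** Choose $p$ uniformly. During one unit of auxiliary time, resample along each of the above subspaces $\mathcal V_{p,k}\subset\mathcal T_p$ at rate one. The resulting operator is
$$\tfrac13\sum_pe^{-\mathcal A_p},\qquad\mathcal A_p=\sum_k(I-\Pi_{\mathcal V_{p,k}}).$$
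It is self-adjoint and nonnegative, and it satisfies (b). The operator $\mathcal A_p$ vanishes on the range of $\Pi_{\mathcal T_p}$, so (6) gives $I-e^{-\mathcal A_p}\ge(1-e^{-c})(I-\Pi_{\mathcal T_p})$. A second use of (6), for the splitting into planes, gives (a).

**The cost.** Level $j$ has $n_j=L^34^{-j}$ hats. Store the vector $\mathsf b_j$ of the products $E\cdot r\nabla^\perp\varphi$ and the Gram matrix $\mathsf M_j$, which has at most nine nonzero entries per row. A coarse hat is a combination of nine finer hats, so $(\mathsf b_{j+1},\mathsf M_{j+1})$ is obtained from $(\mathsf b_j,\mathsf M_j)$ in $O(n_j)$ operations.

Given $\mathsf b_j$, a move at level $j$ consists of independent scalar Gaussian draws, because the supports are disjoint. We keep its increment pending in the basis of level $j$ and update $\mathsf b_j$. Before the move, we transfer the pending increments of all coarser levels down to level $j$, one level at a time, correcting each $\mathsf b_l$ by means of $\mathsf M_l$. After the move, we recompute the coarser vectors. In this way $\mathsf b_l$ always accounts for all increments pending at levels at most $l$, and the move costs $O(n_j)$.

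A move along the constant fields costs $O(L^3)$, as does the final update of $E$. Each subspace is used once on average, and $\sum_jn_j=O(L^3)$. This proves (c). ∎

### D. Markov generator

Write $E=E_0(q)+Y$, where $E_0$ is the solution of Gauss's law with least Euclidean norm and $Y\in\mathcal T$. We use the coordinates $(q,v,Y,\bar E,\tau)$. Let $\mathsf P$ be the Euclidean projection onto $\mathcal T$, and set
$$\partial_u=u\cdot\nabla_q+(\mathsf PSu)\cdot\nabla_Y,\qquad u\in\mathbb R^{3N}.$$
By (1), $\partial_uE=Su$, and hence $\partial_uQ=\Phi\cdot u$.

Put $\xi=\Phi-\nabla U_{el}$, and let $R_{ij}$ be the reflection of $v_i$ across $F_{ij}^\perp$. The generator is $\tilde{\mathcal L}=\mathcal X+\gamma\mathcal O+\mathcal B+\mathcal J$, where
$$\begin{aligned}
\mathcal X&=v\cdot\nabla_q+(\mathsf PSv)\cdot\nabla_Y-(\nabla U+\xi)\cdot\nabla_v,\qquad\quad \mathcal O=\Delta_v-v\cdot\nabla_v,\\
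\mathcal Bf&=\sum_{i\ne j}\Big[(v_i\cdot F_{ij})_+\big(f\circ R_{ij}-f\big)+F_{ij}\cdot\nabla_{v_i}f\Big],\\
\mathcal Jf&=\lambda\int\omega(y,y')\big(f(y')-f(y)\big)K_q(y,dy'),\qquad\omega=\min\big(m(E),m(E')\big).
\end{aligned}$$
The operator $\mathcal J$ is bounded, self-adjoint and nonpositive in $L^2(\tilde\mu)$. Unless otherwise indicated, norms and scalar products refer to this space. Let $\mathcal C$ denote the smooth compactly supported functions.

**Lemma 1.** *For $f,g\in\mathcal C$, we have $\operatorname{Re}\langle f,\mathcal Bf\rangle\le0$,*
$$|\langle g,\mathcal Bf\rangle|\le3\Lambda\|\nabla_vg\|\,\|\nabla_vf\|,\qquad \|\mathcal Bf\|+\|\mathcal B^*f\|\le CN\Lambda\|\nabla_vf\|,$$
*and $\tilde\mu(\mathcal Bf)=0$. The same holds for test functions of $(q,v)$ alone.*

*Proof.* Fix $i,j$ and all variables except the standard Gaussian $x=v_i\cdot F_{ij}/|F_{ij}|$. The corresponding term of $\mathcal B$ is $|F_{ij}|\,b$, with
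$$bf=-2x_+f_o+f',\qquad b^*f=-2x_-f_o-f' .$$
Here $f_o$ and $f_e$ denote the odd and even parts of $f$. Gaussian integration by parts gives
$$\langle g,bf\rangle=-\langle g_o,|x|f_o\rangle-\langle g_e',f_o\rangle+\langle g_o,f_e'\rangle .$$
This proves dissipativity and, with $g=1$, the last identity.

The Poincaré inequality gives $\|f_o\|\le\|f_o'\|$. Integrating by parts on $\mathbb R_+$ gives $\langle f_o,|x|f_o\rangle\le2\|f_o\|\|f_o'\|$. Hence $|\langle g,bf\rangle|\le3\|g'\|\|f'\|$. We also have $\|xf_o\|^2\le2\|f_o\|^2+4\|f_o'\|^2$. Summing over $j$, and then applying Cauchy–Schwarz in $i$ and the remaining variables, proves both bounds. ∎

The next lemma is the reason why $\lambda$ can be chosen independently of $N$.

**Lemma 2.** *Fix $q$, and let $\mathsf E$ denote expectation for $(y,y')\sim\pi_q(dy)K_q(y,dy')$. For all $u\in\mathbb R^{3N}$ and $g\in L^2(\pi_q)$,*
$$|\pi_q(g\;\xi\cdot u)|^2\le C|u|^2\;\mathsf E\big[\omega\,|g(y')-g(y)|^2\big].$$

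*Proof.* Differentiate (4) in the direction $u$. Derivatives in $Y$ integrate to zero, so $\pi_q(\partial_uQ)=u\cdot\nabla U_{el}$. Thus $\xi\cdot u$ is centred.

Put $\dot r_e=u\cdot\nabla r_e$. By the hard core, the matrices $S$ and $\nabla r$ have boundedly many nonzero entries in each row and column. These entries are bounded, so $|Su|+|\dot r|\le C|u|$.

Expanding $E=E^*+W$ gives $\xi\cdot u=h_0+h_1-\pi_q(h_1)$, where
$$h_0=\sum_e\dot r_eE^*_eW_e,\qquad h_1=(rSu)\cdot W+\frac12\sum_e\dot r_e(W_e^2+\bar E_e^2)+\sum_{e\in\tau}\frac{\dot r_e}{r_e}.$$

*The term $h_1$.* The covariances of $W$ and $\bar E$ are at most $1/r_-$. The Gaussian terms of $h_1$ therefore have variance at most $C|u|^2$. By the transfer current theorem [18], the edges of $\tau$ form a determinantal process whose kernel $\mathsf T$ is a real orthogonal projection. For real coefficients $a_e$,
$$\operatorname{Var}\sum_{e\in\tau}a_e=\sum_ea_e^2\mathsf T_{ee}-\sum_{e,e'}a_ea_{e'}\mathsf T_{ee'}^2\le|a|^2,$$
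since the entrywise square of $\mathsf T$ is positive semidefinite. Hence $\operatorname{Var}h_1\le C|u|^2$.

Proposition 2(a) and $\omega\ge1$ give $\operatorname{Var}g\le C\,\mathsf E[\omega|g(y')-g(y)|^2]$. This proves the required bound for $h_1$.

*The term $h_0$.* It vanishes if $r$ does not depend on $q$. Otherwise, set $M=\|E^*\|_\infty$. We have $E^*=r^{-1}D\phi$ for some potential $\phi$. All fluxes into a superlevel set of $\phi$ have the same sign, so Gauss's law gives $M\le Z$.

Choose an edge with $|E_e^*|=M$. Then $m(E)\ge1+M^2/4$ unless $|W_e|>M/2$, which has probability at most $2e^{-r_-M^2/8}$. Consequently
$$\big(\mathsf E\,\omega^{-2}\big)^{1/2}\le2\,\pi_q(m^{-2})^{1/2}\le\frac C{1+M^2}.$$

By Proposition 2, $h=(I-K_q)^{-1}h_0$ is linear in $W$ and has $L^2$ norm at most $CM|u|$. Being Gaussian, it satisfies the same bound in $L^4$. It follows that $\mathsf E[\omega^{-1}|h(y')-h(y)|^2]\le C|u|^2$. By reversibility,
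$$\pi_q(gh_0)=\tfrac12\mathsf E\big[(g(y')-g(y))(h(y')-h(y))\big],$$
and Cauchy–Schwarz with weight $\omega$ concludes the proof. ∎

**Lemma 3.** *Theorem 1(i) holds. The space $\mathcal C$ is a core for the $L^2(\tilde\mu)$ generator of the process and for its adjoint. Likewise, $\mathcal C_c^\infty(\Omega\times\mathbb R^{3N})$ is a core for $\mathcal L$.*

*Proof.* In this proof only, constants may depend on all parameters. By (4), $\tilde\mu\propto e^{-H}$ with $H=|v|^2/2+U-U_{el}+Q$. The function $H$ has compact sublevel sets, and $H-|v|^2/2$ is bounded below. The $\mathcal C^1$ vector field $\mathcal X$ is divergence-free and satisfies $\mathcal XH=0$, so it is antisymmetric.

Let a real $g\in L^2(\tilde\mu)$ be orthogonal to $(1-\mathcal X-\gamma\mathcal O)\mathcal C$. Then $(1+\mathcal X-\gamma\mathcal O)g=0$ in distributions. By Friedrichs' commutator lemma, its mollifications satisfy $(1+\mathcal X-\gamma\mathcal O)g_\delta\to0$ in $L^2_{loc}$.

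Let $\zeta_n=\zeta(H/n)$, where $\zeta$ is a smooth cutoff equal to one near zero. Testing against $\zeta_n^2g_\delta$ and using $\mathcal X\zeta_n=0$, we find
$$\|\zeta_ng_\delta\|^2+\gamma\|\nabla_v(\zeta_ng_\delta)\|^2=\gamma\|g_\delta\nabla_v\zeta_n\|^2+o(1)\qquad(\delta\to0).$$
Since $|\nabla_v\zeta_n|^2\le C/n$, letting $\delta\to0$ and then $n\to\infty$ gives $g=0$. Thus $\mathcal X+\gamma\mathcal O$ is essentially m-dissipative on $\mathcal C$. The same argument applies to $-\mathcal X+\gamma\mathcal O$.

We have $\gamma\|\nabla_vf\|^2\le\|f\|\,\|(\pm\mathcal X+\gamma\mathcal O)f\|$. By Lemma 1, $\mathcal B+\mathcal J$ and $\mathcal B^*+\mathcal J$ are then dissipative perturbations with relative bound zero. Therefore $\tilde{\mathcal L}$ and its formal adjoint are essentially m-dissipative on $\mathcal C$ [19, Theorem 1.7.1], and their closures are adjoint to each other.

It remains to identify the process. First omit the field jumps. The coefficients are locally Lipschitz, the bounce rates are locally bounded, and the generator applied to $H$ is at most $C(1+|v|^2)$. The martingale problem is therefore well posed and nonexplosive. The generator applied to any $f\in\mathcal C$ has zero $\tilde\mu$-mean, so $\tilde\mu$ is invariant by Echeverría's theorem [19, Theorem 4.9.17].

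Adding reversible jumps of bounded rate preserves nonexplosion and invariance. The $L^2$ generator of the process extends $\tilde{\mathcal L}|_{\mathcal C}$, so it equals the closure. The Langevin case is the same argument without $y$, $\mathcal B$ and $\mathcal J$. ∎

### E. Proof of Theorem 1

The argument is in the spirit of Kato's smooth perturbations [20]. Define the dissipations
$$\mathcal E(f)=-\operatorname{Re}\langle f,\mathcal Lf\rangle,\qquad\tilde{\mathcal E}(g)=-\operatorname{Re}\langle g,\tilde{\mathcal L}^*g\rangle .$$
On the cores, $\mathcal E(f)=\gamma\|\nabla_vf\|^2$ and $\tilde{\mathcal E}(g)\ge\gamma\|\nabla_vg\|^2-\langle g,\mathcal Jg\rangle$.

For $f=f(q,v)$ we have $\tilde{\mathcal L}f-\mathcal Lf=\mathcal Bf-\xi\cdot\nabla_vf$. Apply Lemma 1, and apply Lemma 2 to the real and imaginary parts of $u=\nabla_vf$. This gives
$$|\langle\tilde{\mathcal L}^*g,f\rangle-\langle g,\mathcal Lf\rangle|\le\varepsilon\,\tilde{\mathcal E}(g)^{1/2}\mathcal E(f)^{1/2}. \tag{7}$$
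By Lemma 3, (7) extends to the domains of $\tilde{\mathcal L}^*$ and $\mathcal L$.

Differentiate $s\mapsto\langle\tilde P^*_{t-s}g,P_sf\rangle$, use (7), and apply Cauchy–Schwarz in time. Along each semigroup, the squared norm decreases at twice the dissipation. Hence
$$|\langle g,\tilde P_tf-P_tf\rangle|\le\frac\varepsilon2\big(\|g\|^2-\|\tilde P^*_tg\|^2\big)^{1/2}\big(\|f\|^2-\|P_tf\|^2\big)^{1/2}. \tag{8}$$
By density this holds for all $g\in L^2(\tilde\mu)$ and $f\in L^2(\mu)$, which proves (iii).

*Proof of (ii).* By density we may assume that $h$ is bounded. For $\theta\in\mathbb R$, add $i\theta h$ to both generators. Neither side of (7) changes, so (8) holds for the corresponding Feynman–Kac semigroups. Apply it with both test functions equal to $\varphi=e^{i\theta f}$.

Every contraction $\mathsf K$, and also its adjoint, satisfies
$$\|\varphi\|^2-\|\mathsf K\varphi\|^2\le2\operatorname{Re}\langle\varphi,\varphi-\mathsf K\varphi\rangle .$$
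Define $a,\tilde a\ge0$ by $a^2=\mathbb E[1-\cos\theta\Gamma_t]$ and $\tilde a^2=\tilde{\mathbb E}[1-\cos\theta\Gamma_t]$. We obtain $|\tilde a^2-a^2|\le\varepsilon a\tilde a$, and so $|\tilde a-a|\le\varepsilon\min(a,\tilde a)$. Dividing by $|\theta|$ and letting $\theta\to0$ gives (ii) by dominated convergence.

*Proof of (iv).* Let $g$ be a centred unit vector in the domain of $\tilde{\mathcal L}^*$. Set $g_t=\tilde P^*_tg$, $T'=T+1/(\kappa\lambda)$ and $d=1-\|g_{T'}\|^2$. Let $\hat g_t$ be the conditional expectation of $g_t$ given $(q,v)$.

Proposition 2 gives $\tilde{\mathcal E}(g_t)\ge\kappa\lambda\|g_t-\hat g_t\|^2$. There is thus a time $t\in[T,T']$ with $\|g_t-\hat g_t\|^2\le d/2$. Applying (8) to centred functions $f$ gives $\|\hat g_t\|\le(1+\varepsilon\sqrt d)/2$. Therefore
$$1-d\le\|g_t\|^2\le\frac d2+\frac{1+\varepsilon^2d}2,$$
that is, $d\ge1/(3+\varepsilon^2)$.

*Proof of (v).* Proposals occur at mean rate $\lambda\tilde\mu(m)$, and each costs at most $CN$ on average. The $3L^3$ coordinates of $W$ are centred Gaussians of bounded variance, so $\pi_q(\|W\|_\infty^2)\le C\log N$. Hence $\tilde\mu(m)\le C(\log N+B^2)$, while $m=1$ when $r$ does not depend on $q$. ∎

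## IV. Application to the periodic Coulomb interaction

### A. Decomposition of the forces

Let $G$ be the zero-mean solution of $-\Delta G=\delta_0-L^{-3}$ on $\mathbb T$, and let $|x|$ denote the periodic distance to the origin. Consider
$$U=U_0+\sum_{i<j}\big(z_iz_jG+V_{ij}\big)(q_i-q_j). \tag{9}$$
Here $U_0$ contains the finite-range bonded and core interactions. The even potentials $V_{ij}=V_{ji}$ are $\mathcal C^2$ away from zero and satisfy $|\nabla V_{ij}(x)|\le C_0|x|^{-4}$ for $|x|\ge1$. This includes van der Waals tails. The energy (9) contains the exact Ewald sum, with no mesh approximation.

**Theorem 2.** *Suppose that (9) satisfies the assumptions of Section II A. Let $\varepsilon>0$ and set*
$$R=C\Big(1+\frac1{\gamma\varepsilon}\Big),\qquad\lambda=\frac C{\gamma\varepsilon^2}.$$
*There is a decomposition (3) with $r\equiv1$ for which Theorem 1(i)–(iv) hold with this $\varepsilon$. The force $F_0-\nabla U_0$ consists of one-body terms and pair terms of range $2R$. After an $O(N\log N)$ precomputation, all jumps together cost on average at most $CN(1+\lambda)$ operations per unit time at equilibrium.*

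*Proof.* Let $G_{lat}$ be the zero-mean Green function of $D^\top D$, with symbol $1/\sigma(k)$. It is tabulated once by a fast Fourier transform. Then $U_{el}=\frac12\sum_{i,j}z_iz_jG_{mesh}(q_i,q_j)$, where
$$G_{mesh}(x,x')=\sum_{a,b}w(x-a)w(x'-b)G_{lat}(a-b).$$
We claim that, uniformly in $L$,
$$|\nabla G(x-x')-\nabla_xG_{mesh}(x,x')|\le C|x-x'|^{-4}\qquad\text{for }|x-x'|\ge1. \tag{10}$$

Consider a symbol that is compactly supported or $2\pi$-periodic and is smooth away from zero. Suppose that its derivatives of each order $l\ge0$ are $O(|k|^{1-l})$. Its dyadic piece at $|k|\sim2^{-n}$ has inverse Fourier transform bounded by $C2^{-4n}(1+2^{-n}|x|)^{-5}$. The full transform is therefore $O((1+|x|)^{-4})$. This bound is summable, so it survives periodization, and Poisson summation transfers it to the torus.

Let $\zeta$ be a smooth even cutoff, supported in $(-\pi,\pi)^3$ and equal to one near zero. Let $G^<$ have symbol $\zeta(k)/|k|^2$ for $k\neq0$. Apply the preceding estimate to $k^\alpha\zeta/|k|^2$ with $|\alpha|=3$, and to $(e^{ik_p}-1)(1/\sigma-\zeta/|k|^2)$. This gives
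$$|\nabla^3G^<(x)|\le C(1+|x|)^{-4},\qquad|(D(G_{lat}-G^<))_{(a,p)}|\le C(1+|a|)^{-4}.$$
The symbol $k(1-\zeta)/|k|^2$ is smooth, with integrable derivatives of order four. Hence $|\nabla(G-G^<)(x)|\le C|x|^{-4}$ for $|x|\ge1$.

The spline identity gives
$$\partial_{x_p}G_{mesh}(x,x')=\sum_{a,b}s_{(a,p)}(x)\,w(x'-b)\,\big[G_{lat}(a+e_p-b)-G_{lat}(a-b)\big].$$
The bracket equals $\partial_pG^<(a+e_p/2-b)+O(|x-x'|^{-4})$. B-splines reproduce affine functions. The weights thus define a probability law for $a+e_p/2-b$ with mean $x-x'$ and support of bounded diameter. Taylor's formula proves (10).

Take a smooth switching function $\chi$ with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Set
$$F_{ij}=\chi\Big(\frac{|q_i-q_j|}R\Big)\nabla_{q_i}\Big[(z_iz_jG+V_{ij})(q_i-q_j)-z_iz_jG_{mesh}(q_i,q_j)\Big].$$
Then $F_0$ has the stated form. By (10) and the hard core, $\Lambda\le C/R$, so Theorem 1 gives the required accuracy.

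The bounces are sampled by cell-veto thinning [21]. If the unit cells containing $i$ and $j$ differ by $a$, then $|F_{ij}|\le\ell_a:=C(R+|a|)^{-4}$. Atom $i$ makes proposals at rate $n_0|v_i|\sum_a\ell_a\le C|v_i|/R$. It draws $a$ with probability proportional to $\ell_a$ from an alias table, and then one of the $n_0$ slots of that cell. If the slot holds an atom $j\neq i$, it bounces with probability $(v_i\cdot F_{ij})_+/(|v_i|\ell_a)$.

Each proposal costs $O(1)$. The cell lists change at mean rate $O(N)$, since the velocities are standard Gaussian at equilibrium. Theorem 1(v) covers the field jumps. ∎

### B. Computational gain over pairwise jumps

One could instead give each distant Coulomb pair its own jump mechanism, as in the droplet simulations of [5]. The event rate per atom is then at least of order $N^{1/3}$, a scaling noted in [21]. We show that these events also slow down the atoms, whatever the jump kernels.

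Fix $R\ge1$, assume $|z_i|\ge z_->0$, and now let
$$F_{ij}=\chi(|q_i-q_j|/R)\,z_iz_j\nabla G(q_i-q_j).$$
The factors $F_k$ are either $A_iF_{ij}$, for ordered pairs, or $A_iF_{ij}+A_jF_{ji}$, for unordered pairs.

A *pairwise scheme* is a stationary strong Markov process $(q,v)$ with law $\mu$ and $dq=v\,dt$, which makes velocity jumps of each type $k$ with intensity $J_k(q,v,dv')$. Jumps of different types are never simultaneous. With $\nu$ the standard Gaussian law and $\lambda_k$ the total mass of $J_k$, we require
$$\int\nu(dv)\,J_k(q,v,dv')=\big(\lambda_k(q,v')-v'\cdot F_k(q)\big)\,\nu(dv'). \tag{11}$$
This is the factorized balance condition of [6], and the jump mechanisms of [5, 8] satisfy it. The rest of the velocity dynamics is arbitrary.

Let $n_t=t\sum_k\mu(\lambda_k)$ be the expected number of jumps, and let
$$\mathrm{MSD}(t)=\frac1N\sum_i\mathbb E\Big|\int_0^tv_i(s)\,ds\Big|^2 .$$
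In this subsection, $\mathbb E$ and $P_t$ refer to the pairwise scheme.

**Theorem 3.** *Under the assumptions of Section II A, if $|z_i|\ge z_-$ and $L\ge CR$, every pairwise scheme satisfies*
$$\min\big(1,\mathrm{MSD}(t)\big)\le C\,n_t\,N^{-5/3}\qquad\text{for all }t\ge0 .$$
*For ordered pairs, the bound holds for $\mathrm{MSD}(t)$ itself.*

*Proof.* We may assume $n_t<\infty$.

**Step 1: a variance bound.** Take bounded functions $a_k(q)$ and set $h=\sum_ka_k\,v\cdot F_k$. Let $M_t$ be the sum of $a_k(q_s)$ over the jumps up to time $t$, minus its compensator. This martingale has $\mathbb EM_t^2=t\sum_k\mu(a_k^2\lambda_k)$.

For bounded $g$, the strong Markov property at jump times and (11) give
$$\mathbb E[M_sg(X_s)]=-\int_0^s\mu(h\,P_ug)\,du .$$
By $L^2$ continuity we may take $g=h$. Integrating in $s$ gives
$$\mathbb E\Big(\int_0^th(X_s)\,ds\Big)^2=-2\,\mathbb E\Big[M_t\int_0^th(X_s)\,ds\Big].$$
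Cauchy–Schwarz then yields
$$\mathbb E\Big(\int_0^th(X_s)\,ds\Big)^2\le4t\sum_k\mu(a_k^2\lambda_k). \tag{12}$$

**Step 2: distant forces span all directions.** We have $\nabla G(x)=L^{-2}\nabla G_1(x/L)$, where $G_1$ is the Green function of the unit torus. For each unit vector $u$, the function $u\cdot\nabla G_1$ is analytic away from zero and is not identically zero. Its zero set is therefore negligible. By compactness of the sphere, there is $\eta>0$ such that, for every $u$, the set
$$\{|x|\le2\eta\}\cup\{|u\cdot\nabla G_1|\le2\eta\}$$
has measure at most $\rho_0/(2n_0)$.

For large $L$, this set contains every cube of side $1/L$ that meets the corresponding set with $\eta$ in place of $2\eta$. By the hard core, at least $N/2$ atoms $j$ thus satisfy both $|q_i-q_j|\ge\eta L$ and $|u\cdot F_{ij}|\ge cL^{-2}$.

Let $I_i=\{j:|q_i-q_j|\ge\eta L\}$. Since $N$ is comparable to $L^3$,
$$\mathsf H_i:=\sum_{j\in I_i}F_{ij}F_{ij}^\top\ge\frac cL,\qquad|F_{ij}|\le CL^{-2}\quad(j\in I_i).$$
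For $j\in I_i$, the coefficients $a_j=F_{ij}\cdot\mathsf H_i^{-1}e_p$ satisfy $|a_j|\le C/L$ and $\sum_ja_jF_{ij}=e_p$.

**Step 3: conclusion.** Use these coefficients in (12), with all others equal to zero. For ordered pairs, $h=v_{i,p}$. Summing over $i$ and $p$ gives $\mathrm{MSD}(t)\le Cn_t/(NL^2)$, as claimed.

For unordered pairs, $h=v_{i,p}-\sum_ja_jF_{ij}\cdot v_j$. The last sum has second moment at most $C/N$. With $x=n_tN^{-5/3}$, we obtain
$$\mathrm{MSD}(t)\le Cx+Ct^2/N .$$
Condition (11) forces $\lambda_k\ge(v\cdot F_k)_+$ almost everywhere, so Step 2 gives $n_t\ge ctN^{4/3}$. Hence $t^2/N\le Cx^2$. This proves the claim for $x\le1$, and it is trivial for $x>1$. ∎

If BOUNCE reflections are used for all distant Coulomb pairs, then $|\nabla G(x)|\le C|x|^{-2}$ gives $n_t\le CtN^{4/3}$. The diffusion coefficient is then $O(N^{-1/3})$. In contrast, the process of Theorem 2 keeps the Langevin diffusion coefficient up to a factor $(1+\varepsilon)^2$, at linear cost.

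## Conclusion and perspectives

Velocity jumps suit forces with summable tails, while the Coulomb tail is better carried by a field that jumps. Together, the two mechanisms give exact canonical sampling and uniform control of the kinetics, with a number of global updates per unit time that does not depend on $N$. A spanning tree extends the construction to self-consistent mesh polarization, at a rate larger by a factor of order $\log N+B^2$.

The results have the following limits.

* They concern the continuous-time process. The local equations (5) must still be discretized, at a cost $O(N)$ per step, and the resulting error is not analysed here. A splitting scheme as in [5] preserves Gauss's law exactly if its transport step adds $\int S(q_s)v\,ds$ to $E$.
* The uniform constants use the hard core.
* We do not bound $B^2$, which depends on the system.
* The polarizable model is the mesh energy (2). Point-dipole force fields such as AMOEBA lead to a non-diagonal permittivity, which Proposition 1 does not cover.

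The practical size of the constants remains to be assessed numerically.
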